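# Optimal synthesis for peak minimization under an $L^1$ constraint with general infectious periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize the peak of prevalence under an $L^1$ budget on the reduction of transmission, in Kermack–McKendrick models without latency. The infectious period has a positive continuous density with finite mean, and the incidence law is monotone and sublinear in the prevalence. When the density is log-convex, we prove that the "null-singular-null" (NSN) feedback is optimal for every budget and every initial history. For a smooth density, we prove that all three-phase NSN solutions are optimal if and only if the renewal function of the infectious period is concave. For supercritical mass-action incidence, a small initial cohort and a bounded mean residual lifetime, we determine the optimal peak for a large budget $K$ up to $O(K^{-3})$, and show that the NSN feedback attains it to that order.

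## 1 Introduction

Few optimal control problems with a maximum cost have been solved exactly. One of them is the minimization of the SIR epidemic peak under an $L^1$ budget. Molina and Rapaport [2] proved that one should do nothing until the prevalence reaches a suitable level, hold it there, and then release the control. In [1] they extended this NSN synthesis to a class of planar systems, which includes resource-consumer models. The same structure appears in the dual problem of respecting a capacity at least cost [3, 4, 5]. Interventions of prescribed duration are treated in [6].

The proofs in [1, 2] apply Green's Theorem to a clock form, and thus require a planar state. For the biological models, this means that infectious periods are exponentially distributed. The original model of Kermack and McKendrick [7] makes no such assumption, and observed infectious periods are often far from exponential [8]. Uncontrolled peaks in multistage models are studied in [9], and Sheffield [10] showed that alternating policies can beat steady ones in a low-prevalence model with latency. We know of no earlier solution of the budget problem for a general infectious period.

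We therefore consider the dynamics

$$
\dot x=-(1-u)F(x,y),\qquad y(t)=\int_{(-\infty,t]}A(t-s)\,dc(s),\qquad c=N-x. \tag{1}
$$

Here $x$ is the susceptible population (or the resource), $c$ the cumulative number of infections, and $y$ the prevalence (or the consumer population). The infectious period has density $g$ and survival function $A(a)=\int_a^\infty g$. Given $K>0$ and the history of $c$ up to time $0$, the problem is

$$
\inf_{u(\cdot)}\ \sup_{t\ge0}y(t),\qquad u(t)\in[0,1],\qquad \int_0^\infty u(t)\,dt\le K. \tag{2}
$$

The state is in general infinite-dimensional. Under the assumptions of Section 2, we obtain three results.

1. If $g$ is log-convex, the NSN feedback solves (2) for every $F$, every history and every budget (Theorem 1). With $g$ exponential, this contains the three biological examples of [1].
2. If the renewal function of $g$ is concave, every NSN solution with a single singular arc is optimal for the budget that it uses. For smooth $g$, this condition is also necessary (Theorem 2).
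3. For $F=\beta xy$ above the epidemic threshold, a small initial cohort and a bounded mean residual lifetime, the formula of [2] for the optimal peak persists up to $O(K^{-3})$, once it is written in terms of the mean generation time (Theorem 3).

In particular, the NSN feedback is optimal for all data with a gamma infectious period exactly when the shape parameter is at most one. The planar models of [1, 2] are thus the borderline case in this family.

In place of the clock form we use an identity for $\int uy\,dt$, a quantity that also appears for the SIR model in [11]. We combine it with comparison principles between trajectories that have produced the same number of infections. One of them slides a trajectory in time, in the spirit of [12]. The use of log-convexity to propagate signs in renewal equations goes back at least to [13], and log-convex densities play an analogous role for barrier strategies in the dividend problem [14].

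Section 2 contains the assumptions and two lemmas. Section 3 defines the NSN strategy and gives a criterion for its optimality. Theorems 1 and 2 are proved in Sections 4 and 5. Section 6 treats mass-action incidence and ends with examples.

## 2 Assumptions and preliminaries

The following assumptions are in force throughout.

**Assumptions 1.**

i. The probability density $g$ is continuous and positive on $(0,\infty)$, with finite mean $m$.

ii. The map $F:[0,\infty)^2\to[0,\infty)$ is Lipschitz on bounded sets, non decreasing in each variable, and vanishes exactly when $xy=0$. The rate $\phi(x,y):=F(x,y)/y$ is non increasing in $y$.

iii. The history $c|_{(-\infty,0]}$ is non decreasing and right-continuous, with $c(-\infty)=0$ and $0<c(0)<N$.

We write $x_0=x(0)$ and $y_0=y(0)$. The history is a *cohort* when $c=0$ on $(-\infty,0)$, so that $c(0)=y_0$.

Set $(k*c)(t)=\int_0^\infty k(a)c(t-a)\,da$, where functions defined on $[0,\infty)$ are extended by zero. The *renewal density* is $r=\sum_{n\ge1}g^{*n}$, and $t\mapsto\int_0^tr$ is the *renewal function*. One has

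$$
y=c-g*c,\qquad \tau(t):=\int_{-\infty}^ty(s)\,ds=(A*c)(t),\qquad c=y+r*y. \tag{3}
$$

The first two identities follow from Fubini's Theorem. The third is obtained by iterating the first, since $g^{*n}*c\to c(-\infty)=0$. In particular $\tau\le mc$ and $\tau(\infty)=mc(\infty)$.

The function $g*c$ is absolutely continuous. Its derivative is the removal rate
$$d(t)=\int_{(-\infty,t)}g(t-s)\,dc(s),$$
which is positive for $t>0$.

By the usual contraction argument, each control generates a unique solution. On $[0,\infty)$ the functions $x$ and $y$ are continuous and positive, and $y(t)\to0$ by dominated convergence. The uncontrolled solution carries a superscript $0$.

Let $\hat c$ be a non decreasing extension of the history, continuous on $[0,\infty)$, and define $\hat y,\hat\tau$ by (3). We call $c$ a *slowdown* of $\hat c$ on $[0,t]$ if $c=\hat c\circ\xi$ there, where $\xi$ is non decreasing and $1$-Lipschitz with $\xi(0)=0$.

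**Lemma 2.1.**

1. *If $c=\hat c\circ\xi$ is a slowdown of $\hat c$ on $[0,t]$, then $y(t)\le\hat y(\xi(t))$ and $\tau(t)\ge\hat\tau(\xi(t))$.*
2. *Every solution of (1) is a slowdown of $c^0$ on $[0,\infty)$.*

*Proof.* 1. For $a\le t$, one has $c(t-a)=\hat c(\xi(t-a))\ge\hat c(\xi(t)-a)$. For $a>t$, one has $c(t-a)=\hat c(t-a)\ge\hat c(\xi(t)-a)$. Both inequalities now follow from (3).

2. Let $c_\varepsilon$ be the uncontrolled solution for $(1+\varepsilon)F$. It is $C^1$ on $[0,\infty)$, with positive derivative. Let $\theta$ be the supremum of the times up to which $c$ is a slowdown of $c_\varepsilon$.

Suppose that $\theta$ is finite. The property then holds on $[0,\theta]$, so $y(\theta)\le y_\varepsilon(\xi(\theta))$. Slightly beyond $\theta$, the function $\xi=c_\varepsilon^{-1}\circ c$ is defined, and by continuity
$$\dot\xi\le\frac{F(x,y)}{(1+\varepsilon)F(x,y_\varepsilon(\xi))}<1 .$$
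This contradicts the definition of $\theta$. Hence $\theta=\infty$, and we let $\varepsilon\to0$ using the Arzelà–Ascoli Theorem. ∎

The next lemma says that a finite budget cannot stop the epidemic above the immunity threshold.

**Lemma 2.2.** *If $\int_0^\infty u<\infty$, then $m\phi(x,y)\le1$ for all $x\in[0,x(\infty)]$ and $y>0$.*

*Proof.* Otherwise $p:=\phi(x(\infty),y_1)>1/m$ for some $y_1>0$, and $\phi(x(t),y(t))\ge p$ for large $t$. Choose $M$ with $p\int_0^MA>1$. For all large $t$,
$$
y(t)\ge p\int_0^MA(a)\big(1-u(t-a)\big)y(t-a)\,da\ge p\Big(\int_0^MA-\int_{t-M}^\infty u\Big)\min_{[t-M,t]}y>\min_{[t-M,t]}y .
$$
This is impossible, because a positive continuous function that tends to $0$ equals its running minimum at arbitrarily large times. ∎

## 3 The NSN strategy

Since $\dot y=(1-u)F-d$, the feedback of [1] takes the following form.

**Definition 1.** For a level $\bar y\ge y_0$, the NSN feedback is
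$$
\psi_{\bar y}=\begin{cases}1-\dfrac{d(t)}{F(x,\bar y)}&\text{if }y=\bar y\text{ and }F(x,\bar y)>d(t),\\[2mm]0&\text{otherwise.}\end{cases}
$$
An *NSN solution* is a solution of (1) such that
$$
y\le\bar y\ \text{ on }[0,\infty),\qquad u=0\ \text{ a.e. on }\{y<\bar y\}. \tag{4}
$$
It has *three phases* if there are $0\le t_1\le t_2<\infty$ such that $y=\bar y$ on $[t_1,t_2]$ and $u=0$ outside this interval.

As $\dot y=0$ a.e. on $\{y=\bar y\}$, condition (4) forces $u=\psi_{\bar y}$ a.e. The definition allows any number of singular arcs. We mark the NSN solution with a star and set $\mathcal L(\bar y)=\int_0^\infty u^\star$.

**Proposition 3.1.** *For each $\bar y\ge y_0$ there is exactly one NSN solution, and $c^\star$ is strictly increasing on $[0,\infty)$. The solution depends continuously, locally uniformly on $[0,\infty)$, on $\bar y$, on $c(0)$ and on a positive factor multiplying $F$. The function $\mathcal L$ is finite and lower semicontinuous.*

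*Proof.* Consider the non decreasing extensions $c$ of the history that are $F(N,\bar y)$-Lipschitz on $[0,\infty)$. With $y=c-g*c$, put
$$
Q(t)=c(0)+\int_0^tF\big((N-c)_+,\min(y,\bar y)\big)ds,\qquad b=\bar y+g*c,
$$
$$
\Gamma c(t)=\min\Big\{Q(t),\ \min_{0\le s\le t}\big(b(s)+Q(t)-Q(s)\big)\Big\}.
$$
The functions $Q$ and $b$ are non decreasing, and $Q(0)\le b(0)$. So $\Gamma c$ starts at $c(0)$, is non decreasing, and has increments bounded by those of $Q$.

By Skorokhod's reflection lemma [15], $\Gamma c$ is the only function of the form $Q-\ell\le b$ such that $\ell$ is continuous, starts at $0$, is non decreasing, and increases only when $Q-\ell=b$. The fixed points of $\Gamma$ are therefore exactly the solutions satisfying (4).

In the norm $\sup_{t\ge0}e^{-\lambda t}|\cdot|$, the Lipschitz constant of $\Gamma$ is $O(1/\lambda)+\int_0^\infty g(a)e^{-\lambda a}da$. This is less than $1$ for large $\lambda$, locally uniformly in the parameters. Existence, uniqueness and continuous dependence follow. Almost everywhere $\dot c^\star$ equals $F$ or $d$, which are both positive.

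Finally, $\bar y\mathcal L(\bar y)=\int u^\star y^\star\le mN$. Moreover $\mathcal L$ is the supremum over $T$ of the functions $T-\int_0^Tdc^\star/F(x^\star,y^\star)$, which are continuous in $\bar y$. ∎

The following criterion takes the place of Green's Theorem.

**Proposition 3.2.** *Let $t_2\in[0,\infty]$ be such that $u^\star=0$ after $t_2$, and set $c_f=c^\star(t_2)$. Let $u$ be a control with finite integral whose solution satisfies $y\le\bar y$ on $[0,\infty)$. Assume that*

*(a) $y(t)\le y^\star(s)$ whenever $t\ge0$, $0\le s<t_2$ and $c(t)=c^\star(s)$;*

*(b) either $c(\infty)\le c_f$, or $\tau(t)\ge\tau^\star(t_2)$ at some time $t\ge0$ with $c(t)=c_f$.*

*Then $\int_0^\infty u\ge\mathcal L(\bar y)$, with equality only if $u=u^\star$ a.e.*

*Proof.* Define $q$ on $[c(0),c_f)$ by $q(c^\star(s))=1/\phi(x^\star(s),y^\star(s))$. From (1),
$$uy=y-\dot c/\phi(x,y).$$
Since $\phi$ is non increasing in $y$, condition (a) gives
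$$
\int_0^tuy\ \ge\ \tau(t)-\tau(0)-\int_{c(0)}^{c(t)}q\qquad\text{as long as }c(t)\le c_f. \tag{5}
$$
For the NSN solution, (5) is an equality.

Under the second alternative in (b), it follows at once that $\int_0^\infty uy\ge\int_0^\infty u^\star y^\star$. Under the first, let $t\to\infty$ in (5) and use $\tau^\star(t_2)\le mc_f$:
$$
\int_0^\infty uy-\int_0^\infty u^\star y^\star\ \ge\ \int_{c(\infty)}^{c_f}(q-m)\ \ge\ 0 .
$$
The last inequality comes from Lemma 2.2. In both cases,
$$\bar y\int u\ \ge\int uy\ \ge\int u^\star y^\star=\bar y\,\mathcal L(\bar y).$$
Equality forces $\int u(\bar y-y)=0$. Then (4) holds, and $u=u^\star$ by uniqueness. ∎

## 4 An optimal synthesis

We now state the main result. It makes no assumption on the number of singular arcs.

**Theorem 1.** *Under Assumptions 1, suppose that $\log g$ is convex. Then, for every $\bar y\ge y_0$, the control $u^\star$ is the unique control of least $L^1$ norm that keeps $y\le\bar y$. For every $K>0$, the value of problem (2) is*
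$$\bar y^\star=\min\{\bar y\ge y_0\ ;\ \mathcal L(\bar y)\le K\},$$
*and the feedback $\psi_{\bar y^\star}$ is optimal. It is the only optimal control when $\mathcal L(\bar y^\star)=K$.*

Log-convexity is used only in the next lemma.

**Lemma 4.1.** *Let $\log g$ be convex and $h<T$. Let $\Delta$ be bounded and measurable on $(-\infty,T]$, non positive on $(-\infty,h)$, and continuous on $[h,T]$. Suppose that $(g*\Delta)(s)<0$ at every zero $s\in[h,T)$ of $\Delta$. Then, at each of these zeros,*
$$\int_{-\infty}^sg(T-v)\Delta(v)\,dv\le0 .$$

*Proof.* For $s\le t$, let $M(s,t)=\int_{-\infty}^sg(t-v)\Delta(v)\,dv$. Call a zero $s\in[h,T)$ *good* if $M(s',s)\le0$ for all $s'\le s$. We first show that a good zero satisfies
$$
M(s',t)\le0\qquad\text{for all }s'\le s\le t. \tag{6}
$$
By log-convexity, the positive function $R(v)=g(t-v)/g(s-v)$ is non increasing on $(-\infty,s)$. Each set $\{v<s'\,;R(v)>\lambda\}$ is thus a half-line, possibly empty, with an endpoint $v_\lambda\le s'$. Hence $M(s',t)=\int_0^\infty M(v_\lambda,s)\,d\lambda\le0$.

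It remains to prove that all zeros are good. Otherwise, let $\bar s$ be the infimum of those that are not. It is itself a zero.

The function $M(\cdot,\bar s)$ is non positive on $(-\infty,h]$. By (6) it is also non positive at the zeros in $[h,\bar s)$, and by hypothesis it is negative at $\bar s$. Any local maximum in $(h,\bar s)$ is a zero of $\Delta$. So $\bar s$ is good.

Now let $s>\bar s$. By (6), $M(s',s)\le0$ for $s'\le\bar s$. For $s'\in[\bar s,s]$,
$$M(s',s)\le M(\bar s,s)+\|\Delta\|_\infty\int_0^{s-\bar s}g .$$
As $s\downarrow\bar s$, the right-hand side tends to $M(\bar s,\bar s)<0$. All zeros near $\bar s$ are therefore good, a contradiction. ∎

*Proof of Theorem 1.* Let $u$ have a finite integral and keep $y\le\bar y$. Then $c(\infty)>c(0)$. We shall prove that $c\le c^\star$ and that condition (a) holds with $t_2=\infty$.

*Step 1: a strict comparison solution.* Take $0<\varepsilon<c(\infty)-c(0)$. Let $c_\varepsilon$ be the NSN solution for the incidence $(1+\varepsilon)F$, the level $\bar y+\varepsilon$ and the initial value $c_\varepsilon(0)=c(0)+\varepsilon$. The history on $(-\infty,0)$ is unchanged.

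Let $t_0>0$ be the first time at which $c=c(0)+\varepsilon$. For $t\ge t_0$ with $c(t)\le c_\varepsilon(t)$, define $\xi(t)\in[0,t]$ by $c_\varepsilon(\xi(t))=c(t)$. We claim that
$$
c(t)<c_\varepsilon(t)\quad\text{and}\quad y(t)<y_\varepsilon(\xi(t))\qquad\text{for all }t\ge t_0. \tag{7}
$$
Both inequalities hold whenever $c(t)=c(0)+\varepsilon$, because $c_\varepsilon$ and $g*c$ are strictly increasing on $[0,\infty)$.

Suppose that (7) first fails at a time $T$. Then $T>t_0$ and $\xi(T)>0$. Put
$$h=T-\xi(T)\in[0,T),\qquad \Delta(s)=c_\varepsilon(s-h)-c(s).$$
One has $\Delta(T)=0$. At any zero $s\in[h,T]$ of $\Delta$, one has $s\ge t_0$ and $\xi(s)=s-h$. By (3),
$$
(g*\Delta)(s)=y(s)-y_\varepsilon(\xi(s)). \tag{8}
$$
This quantity is negative when $s<T$, and non positive when $s=T$.

*Step 2: the first inequality holds at $T$.* If $h=0$, then $\Delta$ vanishes on $(-\infty,0)$ and is positive on $[0,T)$. Thus $(g*\Delta)(T)>0$, which contradicts (8). Hence $h>0$, and the failure at $T$ must be $y(T)=y_\varepsilon(T-h)$. Equivalently, $(g*\Delta)(T)=0$.

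*Step 3: the second inequality holds at $T$.* Since $y_\varepsilon(T-h)=y(T)<\bar y+\varepsilon$, the solution $c_\varepsilon$ is uncontrolled near $T-h$. For $s$ near $T$, this gives
$$\dot\Delta(s)\ge\varepsilon F(x(T),y(T))+o(1)>0.$$
So $\Delta$ is negative just before $T$. Moreover $\Delta(s)=c(s-h)-c(s)\le0$ for $s<h$.

If $\Delta$ has no zero in $[h,T)$, then $(g*\Delta)(T)<0$. Otherwise, let $s_1$ be its last zero in this interval, and write
$$(g*\Delta)(T)=\int_{-\infty}^{s_1}g(T-v)\Delta(v)\,dv+\int_{s_1}^Tg(T-v)\Delta(v)\,dv.$$
The first term is non positive by (8) and Lemma 4.1, and the second is negative. In both cases we contradict Step 2. This proves (7).

*Step 4: conclusion.* Let $\varepsilon\to0$, using Proposition 3.1. For each $t$ with $c(t)>c(0)$, we obtain a time $s\le t$ such that $c^\star(s)=c(t)$ and $y(t)\le y^\star(s)$. When $c(t)=c(0)$, the same holds with $s=0$. The time $s$ is unique, as $c^\star$ is strictly increasing. Thus (a) holds and $c(\infty)\le c^\star(\infty)$, so Proposition 3.2 gives the first assertion.

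The set $\{\bar y\ge y_0\,;\mathcal L(\bar y)\le K\}$ is closed and contains $N$, so $\bar y^\star$ exists. If a control within the budget has peak $\bar y$, then $\mathcal L(\bar y)\le K$, and therefore $\bar y\ge\bar y^\star$. The feedback $\psi_{\bar y^\star}$ respects the budget and attains this bound. The last assertion follows from the first. ∎

## 5 A necessary and sufficient condition

For three-phase solutions, the exact condition on the infectious period can be identified. Call $g$ *smooth* if it is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $g'$ integrable near $0$. In that case $r=g+g*r$ is continuous on $[0,\infty)$. It is positive and $C^1$ on $(0,\infty)$, with
$$
r'=g'+g(0)r+g'*r. \tag{9}
$$

**Theorem 2.** *Let $g$ satisfy Assumption 1.i.*

1. *Suppose that the renewal function is concave. For any $F$ and any history satisfying Assumptions 1, an NSN solution with three phases is the unique optimal solution of (2) for the budget $K=\mathcal L(\bar y)$.*
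2. *Suppose that $g$ is smooth and that the renewal function is not concave. Then there are an incidence $F=\phi(x)y$ and a cohort history satisfying Assumptions 1, and a level $\bar y>y_0$, for which the NSN solution has three phases while another control has both a smaller $L^1$ norm and a smaller peak.*

**Remark 5.1.** The renewal function is concave whenever the hazard rate $g/A$ is non increasing (Brown [16]), and in particular when $g$ is log-convex. It can also be concave without a monotone hazard rate (Yu [17]).

*Proof of part 1.* Let $u$ have a finite integral and keep $y\le\bar y$. It is enough to check the conditions of Proposition 3.2.

Write $c=c^0\circ\xi$ as in Lemma 2.1, and note that $c^\star=c^0$ up to time $t_1$. Condition (a) follows from that lemma for $s\le t_1$, and from $y\le\bar y$ for $s\in[t_1,t_2]$.

For (b), assume that $c(\infty)>c_f$. Then $\tau(\infty)>\tau^\star(t_2)$, so there is $T\ge0$ with $\tau(T)=\tau^\star(t_2)$. It suffices to show that $c(T)\le c_f$, since $c$ then takes the value $c_f$ at some time $t\ge T$. This is clear if $\xi(T)\le t_1$. We therefore suppose that $\xi(T)>t_1$.

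By concavity, $r(a)=r(\infty)+\mu((a,\infty))$ a.e., for a non negative measure $\mu$. The last identity in (3) becomes
$$
c(t)=y(t)+r(\infty)\tau(t)+\int_{(0,\infty)}\big(\tau(t)-\tau(t-s)\big)\,\mu(ds).
$$
Since $y(T)\le\bar y=y^\star(t_2)$, the inequality $c(T)\le c^\star(t_2)$ will follow from
$$
\tau(T-s)\ge\tau^\star(t_2-s)\qquad\text{for all }s>0. \tag{10}
$$

Let $t\in[0,T]$ satisfy $\xi(t)\le t_1$, and choose $T_1\in[t,T]$ with $\xi(T_1)=t_1$. Lemma 2.1 and $0\le\dot\xi\le1$ give
$$
\int_t^T(\bar y-y)\ \ge\int_t^{T_1}\big(\bar y-y^\star(\xi)\big)\dot\xi\ =\int_{\xi(t)}^{t_2}(\bar y-y^\star). \tag{11}
$$
For $t=0$, this reduces to $T\ge t_2$. We now verify (10) in four cases.

- If $s\ge T$, then $\tau(T-s)=\tau^\star(T-s)\ge\tau^\star(t_2-s)$, because the histories coincide.
- If $s<T$ and $t_2-s\ge t_1$, then $\tau(T-s)\ge\tau(T)-\bar ys=\tau^\star(t_2-s)$.
- If $s<T$, $t_2-s<t_1$ and $\xi(T-s)\ge t_2-s$, then Lemma 2.1 gives $\tau(T-s)\ge\tau^0(\xi(T-s))\ge\tau^\star(t_2-s)$.
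- If $s<T$ and $\xi(T-s)<t_2-s<t_1$, then (11) gives $\int_{T-s}^T(\bar y-y)\ge\int_{t_2-s}^{t_2}(\bar y-y^\star)$, which is (10). ∎

For part 2, we compute the effect of a brief tightening of the control on the singular arc. Take a smooth $g$, a cohort history and $F=\phi(x)y$, with $\phi$ extended by $0$ for $x<0$. By (3),
$$
\dot c(t)=\dot y(t)+y_0r(t)+\int_0^tr(t-s)\dot y(s)\,ds. \tag{12}
$$

Suppose that $y^0$ reaches $\bar y>y_0$ at a time $t_1$, with $\dot y^0>0$ on $[0,t_1]$. Let $\hat y$ equal $y^0$ before $t_1$ and $\bar y$ afterwards. Put $\hat c=\hat y+r*\hat y$ and $\hat x=N-\hat c$. For $t\ge t_1$, define
$$
j(t)=y_0r(t)+\int_0^{t_1}r(t-s)\dot y^0(s)\,ds>0,\qquad \sigma(t)=\phi(\hat x(t))\hat y(t)-j(t). \tag{13}
$$
Thus $j=d\hat c/dt$ is the incidence needed to hold the level, and $\sigma$ is the incidence that the control has to prevent.

We call such a level *regular* if there is $t_2>t_1$ such that $\sigma>0$ on $[t_1,t_2)$, $\sigma<0$ after $t_2$, $\phi$ is $C^1$ near $\hat x(t_2)$, and $\sigma'(t_2)<0$.

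**Lemma 5.1.** *At a regular level, the NSN solution has three phases, with singular arc $[t_1,t_2]$. If moreover*
$$
\frac{\bar y\,r(t_2-s)}{j(t_2)}<1-u^\star(s)\qquad\text{for some }s\in(t_1,t_2), \tag{14}
$$
*then some control has a peak less than $\bar y$ and an $L^1$ norm less than $\mathcal L(\bar y)$.*

*Proof.* Take $\chi\in C_c^\infty((t_1,t_2))$ with $\chi\ge0$. For $z\le\bar y$ close to $\bar y$ and small $\delta\ge0$, repeat the construction at the level $z$ and subtract $\delta\chi$ from $\hat y$. This subtracts $\delta(\chi+r*\chi)$ from $\hat c$.

We work on a fixed bounded interval at whose end $\hat x<0$. The new functions $j=d\hat c/dt$ and $\sigma$ are uniformly close to the old ones, and $C^1$-close near $t_2$. So $j$ remains positive, and $\sigma$ changes sign exactly once, at a time $t_2(z,\delta)$ that depends continuously on $(z,\delta)$.

Apply the control $u=\sigma/(\phi(\hat x)\hat y)\in[0,1]$ on $[t_1(z),t_2(z,\delta)]$, and $u=0$ elsewhere. It generates $\hat c$ up to time $t_2(z,\delta)$.

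To check that $y\le z$ afterwards, continue the solution by $\dot c=\phi(x)\min(y,z)$. As $\sigma\le0$ after $t_2(z,\delta)$, this continuation is a slowdown of $\hat c$. Lemma 2.1 gives $y\le z$, so the continuation is the uncontrolled one. Taking $(z,\delta)=(\bar y,0)$ proves the first assertion.

The $L^1$ norm of this control is
$$J(z,\delta)=\int_{t_1(z)}^{t_2(z,\delta)}\Big(1-\frac{j}{\phi(\hat x)\hat y}\Big)dt,$$
which is continuous in $(z,\delta)$.

Let $z=\bar y$. One has $t_2(\bar y,\delta)=t_2+O(\delta)$, and the integrand vanishes at that time. The upper limit can therefore be replaced by $t_2$, with an error $o(\delta)$. Next, $1/\hat y=1/\bar y+\delta\chi/\bar y^2+O(\delta^2)$, and
$$\int_{t_1}^{t_2}\frac{j}{\phi(\hat x)}\,dt=\int_{\hat x(t_2)}^{\hat x(t_1)}\frac{dx}{\phi(x)} .$$
The perturbation leaves $\hat x(t_1)$ unchanged and increases $\hat x(t_2)$ by $\delta(r*\chi)(t_2)$. For $\delta=0$ one has $\phi(\hat x(t_2))\bar y=j(t_2)$. We obtain
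$$
J(\bar y,\delta)=\mathcal L(\bar y)+\frac\delta{\bar y}\int\chi(s)\Big[\frac{\bar y\,r(t_2-s)}{j(t_2)}-\big(1-u^\star(s)\big)\Big]ds+o(\delta).
$$
Under (14), choose $\chi$ supported where the bracket is negative. Then $J(\bar y,\delta)<\mathcal L(\bar y)$ for a small $\delta>0$. By continuity, $J(z,\delta)<\mathcal L(\bar y)$ for some $z<\bar y$. ∎

*Proof of part 2 of Theorem 2.* We first show that there exist $0<b<L$ such that
$$
\frac{r(L-b)}{r(L)}<\frac{r(b)}{\max_{[b,L]}r}. \tag{15}
$$
Suppose not. Letting $b\to L$ gives $r(L)\le r(0)$ for every $L>0$.

Call $b\in(0,L]$ a *record* of $L$ if $r(b)=\max_{[b,L]}r$. For a record $b$ and $0<a\le L-b$, the failure of (15) for the pair $(b,a+b)$ gives $r(a+b)\le r(a)$. For each $L$ there are then two possibilities.

- The records accumulate at $0$. Then $r$ is non increasing on $[0,L]$, by continuity.
- There is a smallest record $b_0>0$. For $t\in(0,b_0)$, every maximizer of $r$ on $[t,L]$ is a record, so $r(t)<r(b_0)$. Letting $t\to0$ gives $r(b_0)=r(0)$.

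In the second case, $r<r(0)$ on $(0,b_0)$, so every $L'<b_0$ falls under the first case. Then $r$ is non increasing on $[0,b_0]$, which contradicts $r(b_0/2)<r(b_0)$. Hence the first case always occurs, and $r$ is non increasing. This contradicts the hypothesis and proves (15).

Next, choose a continuous, piecewise affine, non increasing function $P\ge0$, constant near $0$ and affine near $L$, such that
$$
P>r\text{ on }[0,L),\quad P<r\text{ on }(L,\infty),\quad P'(L)<r'(L),\quad \frac{r(L-b)}{r(L)}<\frac{r(b)}{P(b)},
$$
and such that $P$ vanishes exactly on some $[L_1,\infty)$. To do so, take $P$ slightly above $\max_{[b,L]}r$ from $b$ until just before $L$. Then follow a steep line through $(L,r(L))$ down to $0$. Before $b$, take $P$ large enough.

Let $U(t)=1+\int_0^tr$, $y_0=1$ and $N=U(L_1)$. Define $\phi(N-U(t))=P(t)$, and extend $\phi$ by a constant for $x>N-1$. Then $F=\phi(x)y$ satisfies Assumptions 1.

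One has $\dot y^0(0)=P(0)-r(0)>0$, so $t_1\to0$ as $\bar y\downarrow1$. By (13), $j\to r$ and $\sigma\to P-r$, uniformly on bounded intervals and in $C^1$ near $L$. The levels slightly above $1$ are therefore regular, with $t_2\to L$ and $1-u^\star(b)\to r(b)/P(b)$. For such levels (14) holds at $s=b$, and Lemma 5.1 concludes. ∎

**Remark 5.2.** Two questions are left open. We do not determine how far log-convexity can be weakened in Theorem 1 when there are several singular arcs. Nor do we identify the exact optimal control when the NSN feedback fails.

## 6 The case of mass-action dynamics

In the two results of this section, $F=\beta xy$ and the history is a cohort. The data $g$, $\beta$ and $x_0$ are fixed, with $\mathcal R_0:=\beta mx_0>1$, and constants depend only on them. We first show that the failure of the NSN feedback does not require a specially designed incidence law.

**Proposition 6.1.** *Let $g$ be smooth, with $r(t)\to1/m$ and $tr'(t)\to0$ as $t\to\infty$. Assume that $r(a)<1/m$ for some $a>0$, and that $\beta x_0>\bar r:=\sup r$. Then there is $\varepsilon>0$ such that, whenever $0<y_0<\bar y<\varepsilon$, the NSN solution has three phases and is not optimal for the budget $\mathcal L(\bar y)$.*

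*Proof.* Let $2\nu=\beta x_0-\bar r$. By (12), $\dot y^0\ge(\beta x^0-\bar r)y^0$ as long as $y^0$ has been increasing. So, while $\beta x^0\ge\bar r+\nu$, one has $\dot y^0\ge\nu y^0$ and $|\dot x^0|\le\beta x_0\dot y^0/\nu$. A small level $\bar y$ is thus reached at a time $t_1$, with $x^0(t_1)=x_0-O(\bar y)$.

By (13), $j(t)/\bar y$ is an average of values of $r$ at arguments at least $t-t_1$, and $j'(t)/\bar y$ is the same average of $r'$. In particular $j\le\bar r\bar y$. Hence there is a constant $\theta>0$ such that $\beta\hat x\ge\bar r+\nu$, and so $\sigma>0$, on $[t_1,t_1+2\theta/\bar y]$.

For $t\ge t_1+\theta/\bar y$, and as long as $\hat x>0$, one has uniformly as $\bar y\to0$
$$
j=\bar y\big(1/m+o(1)\big),\qquad \sigma'=-\beta\bar yj-j'=-\bar y^2\big(\beta/m+o(1)\big).
$$
The level is therefore regular, with $t_2>t_1+2\theta/\bar y$.

At $s=t_2-a$, one has $\sigma(s)=O(\bar y^2)$, so $u^\star(s)=\sigma(s)/(\sigma(s)+j(s))=O(\bar y)$. On the other hand, $\bar yr(a)/j(t_2)\to mr(a)<1$. Thus (14) holds, and Lemma 5.1 applies. ∎

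The loss is nevertheless small for large budgets. Define
$$
x_h=\frac1{\beta m},\qquad H(x)=m(x-x_h)-\frac1\beta\log\frac x{x_h}\ge0,\qquad V_0=my_0+H(x_0),
$$
$$
B(a)=\int_a^\infty A,\qquad T_g=\frac1m\int_0^\infty aA(a)\,da=\frac1m\int_0^\infty B .
$$
The number $x_h$ is the immunity threshold, and $T_g$ is the mean generation time.

**Theorem 3.** *Let $F=\beta xy$, with $\mathcal R_0>1$ and a cohort history. Assume that the mean residual lifetime is bounded, that is, $B\le\kappa A$ for some $\kappa$. There are $C,\varepsilon>0$ such that, for $0<y_0\le\bar y\le\varepsilon$,*
$$
\frac{V_0}{\bar y}-T_g-C\bar y\ \le\ \inf\Big\{\int_0^\infty u\ ;\ y\le\bar y\Big\}\ \le\ \mathcal L(\bar y)\ \le\ \frac{V_0}{\bar y}-T_g+C\bar y. \tag{16}
$$
*Consequently, as $K\to\infty$ and uniformly for $y_0\le H(x_0)/(2K)$, the value of (2) and the smallest peak of an NSN solution within the budget are both equal to*
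$$
\frac{V_0}{K+T_g}+O(K^{-3}). \tag{17}
$$

*Proof.* Since $B'=-A\le-B/\kappa$, the function $B$ decays exponentially. Along any solution, let
$$Z(t)=mc(t)-\tau(t)=y_0B(t)+\int_0^tB(a)\dot c(t-a)\,da,\qquad V=Z+H(x).$$
Then $V(0)=V_0$, $\dot V=-uy$ and $Z(\infty)=0$.

Suppose that $y\le\bar y$. Fix $t$, and put $\eta=(x(t)-x_h)_+$. Since $\dot c\le\beta x\bar y\le\beta x_0\bar y$, one has
$$
\dot c(t-a)\le W(a):=\bar y\big(1/m+\beta\eta+\beta^2x_0\bar y\,a\big),\qquad 0\le a\le t. \tag{18}
$$
If $\eta\le(x_0-x_h)/2$, then $t\ge(x_0-x_h)/(2\beta x_0\bar y)$. As $A(t)\le m/t$, both $y_0A(t)$ and $y_0B(t)$ are then $O(\bar y^2)$.

*Lower bound.* Let $u$ have a finite integral. Lemma 2.2 gives $x(\infty)\le x_h$. If $x$ never reaches $x_h$, then $V(\infty)=0$. If $x(t)=x_h$ for some $t$, then (18) with $\eta=0$ gives
$$V(\infty)\le V(t)=Z(t)\le T_g\bar y+O(\bar y^2).$$
In both cases, $\bar y\int u\ge V_0-V(\infty)$ yields the first inequality in (16).

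*Upper bound.* For small $\bar y$, the lower bound shows that $\mathcal L(\bar y)>0$. Consider the NSN solution, and let $t$ be the last time at which $y^\star=\bar y$. Then $\bar y\mathcal L(\bar y)=V_0-V(t)$, so we need $V(t)\ge T_g\bar y-O(\bar y^2)$.

If $\eta>(x_0-x_h)/2$, then $V(t)\ge H(x^\star(t))$ is bounded below by a positive constant, which is enough.

Otherwise, put $D(a)=W(a)-\dot c^\star(t-a)\mathbf 1_{a<t}\ge0$. From $y^\star(t)=\bar y$ we get
$$\int_0^\infty AD=\int_0^\infty AW-\big(\bar y-y_0A(t)\big)=\beta m\bar y\eta+O(\bar y^2).$$
Moreover $Z(t)\ge\int B(W-D)\ge T_g\bar y-\kappa\int AD$. Finally, $H''(x)=1/(\beta x^2)$ gives $H(x^\star(t))\ge\eta^2/(2\beta x_0^2)$. Therefore
$$
V(t)\ge T_g\bar y-\kappa\beta m\bar y\eta+\frac{\eta^2}{2\beta x_0^2}-O(\bar y^2)\ge T_g\bar y-O(\bar y^2).
$$

*The optimal peak.* Let $z_\pm=V_0/(K+T_g\mp C'/K)$, where $C'$ is a large constant. For large $K$, both levels lie in $[y_0,\varepsilon]$. By (16), $\mathcal L(z_+)\le K$, while no control within the budget keeps $y\le z_-$. Both levels are of the form (17). ∎

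For exponential $g$, one has $T_g=m$, and $V_0/m$ is the uncontrolled peak. The main term of (17) is then the exact value found in [2].

We end with two families of models.

**Example 1.** Suppose that a fraction $\pi_i$ of the new infectives is removed at rate $\gamma_i>0$, for $i=1,\dots,n$:
$$
\dot x=-(1-u)F(x,y),\qquad \dot y_i=\pi_i(1-u)F(x,y)-\gamma_iy_i,\qquad y=\sum_iy_i .
$$
Take $y_i(0)=\pi_iy_0$, or any other initial state produced by a history. The density $g(a)=\sum_i\pi_i\gamma_ie^{-\gamma_ia}$ is log-convex, so Theorem 1 solves problem (2) for this system of dimension $n+1$.

Assumption 1.ii holds for the mass-action law $\beta xy$, the Monod law $\beta xy/(\alpha+x)$ and the Contois law $\beta xy/(x+\alpha y)$. A yield coefficient can be absorbed by rescaling $x$. For $n=1$, these are the three biological examples of [1].

**Example 2.** Let $g$ be the gamma density with mean $m$ and shape $k>0$. If $k\le1$, then $g$ is log-convex, and the NSN feedback is optimal for every incidence law, history and budget allowed by Assumptions 1.

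If $k>1$, then $g$ is smooth and $r(0)=g(0)=0$. The renewal function is not concave, so part 2 of Theorem 2 applies.

The failure also occurs with mass-action incidence. For a bounded, exponentially decaying density, $r(t)\to1/m$ exponentially fast [18, Section VII.2]. Since $\int g'=0$ here, (9) shows that $r'$ decays exponentially too. Proposition 6.1 thus applies when $\mathcal R_0>m\sup r$.

For $k=2$, which is the SIR model with two identical infectious stages, one has $r(t)=(1-e^{-4t/m})/m$, and the condition is just $\mathcal R_0>1$. Starting from a cohort, the NSN feedback then fails to be optimal at every sufficiently small level $\bar y>y_0$.

For every $k$, the mean residual lifetime is bounded, and Theorem 3 holds with $T_g=m(1+1/k)/2$.
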